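\documentclass[journal,12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\LBP}{L_{\mathrm{BP}}}
\newcommand{\LOMP}{L_{\mathrm{OMP}}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\begin{document}
\title{The Ramanujan Dictionary Does Not Compress: Sharp Datalengths for Sparse Period Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Ramanujan periodicity transform (RPT) dictionary represents signals of period at most $P$ with $N\sim3P^2/\pi^2$ shifted Ramanujan sums. Although $2P$ samples determine such a period, the number needed by sparse recovery algorithms with this dictionary has been unknown. We determine it in the worst case for a single period without noise. Basis pursuit needs $(1-o(1))N$ samples, asymptotically as many as direct inversion, and with fewer it fails even on a pure sinusoid. Orthogonal matching pursuit (OMP) needs $\exp(P^{(\log2+o(1))/\log\log P})$ samples to avoid selecting wrong periods. Moreover, for every $A$ there is a positive proportion of periods for which OMP with $P^A$ samples selects a wrong period on almost every signal. The cause is the size of the coefficients of cyclotomic polynomials. Choosing the shifts by the Chinese remainder theorem lowers the requirement of OMP to $P^{2+o(1)}$, and no choice of shifts has a smaller exponent.
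\end{abstract}
\begin{IEEEkeywords}
Nested periodic dictionary, Ramanujan sums, minimum datalength, exact recovery condition, cyclotomic polynomials
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{H}{ow} long a signal must be observed before its period can be found is a basic question in period estimation. A sequence is $p$-periodic if
\begin{equation}
y(n+p)=y(n)\qquad\text{for all }n\in\mathbb Z.
\end{equation}
If the period is at most $P$, then $2P$ consecutive samples determine it \cite{TV18}. A particular algorithm may need many more.

Nested periodic dictionaries (NPDs) turn the problem into one of sparse recovery \cite{TV15}. The signal is expanded in atoms of periods $1,\dots,P$, and the estimate is the least common multiple of the periods that are used. The two main examples are the Farey dictionary of complex exponentials \cite{VP14} and the RPT dictionary, whose atoms are integer sequences before normalization. For each period, the atoms of the two dictionaries span the same subspace.

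Saidi and Atia \cite{SA} gave sufficient conditions for support recovery in NPDs by basis pursuit (BP) and orthogonal matching pursuit (OMP). Their conditions are upper bounds on Tropp's exact recovery condition (ERC) \cite{Tropp}, to be evaluated for a given dictionary. In their experiments the conditions hold over a smaller range for RPT than for Farey. The robustness of $\ell_1$-penalized RPT is studied in \cite{CW}, and recovery with Ramanujan filter banks in \cite{KS}. These works do not determine how the required datalength grows with $P$. In particular, they leave open whether the weaker showing of RPT is due to the analysis or to the dictionary.

We show that it is due to the dictionary, and that the difference is large. With the Farey dictionary, BP succeeds from $4P+1$ samples when $P\ge64$, by the super-resolution theorem of \cite{CF}. OMP succeeds from $P^3$ samples by the coherence criterion of \cite{Tropp}, since the coherence at length $L$ is at most $P^2/(2L)$. For RPT, our contributions are the following.
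\begin{itemize}
\item BP needs $(3/\pi^2+o(1))P^2$ samples, which is asymptotically the number of atoms.
\item For each period $p\le P/3$, an explicit cyclotomic height governs the ERC up to polynomial factors. As a result, OMP needs a superpolynomial datalength, whose double logarithm we determine asymptotically.
\item At any polynomial datalength, OMP fails on almost every signal for a positive proportion of the periods.
\item A different choice of shifts of the same Ramanujan sums gives the ERC at length $P^{2+o(1)}$, and the exponent $2$ is optimal.
\end{itemize}

The closest earlier result comes from cryptography. Di Scala, Sanna and Signorini \cite{DSS} used Vaughan's large cyclotomic coefficients \cite{Vaughan} to prove that the Vandermonde matrix of the primitive roots of unity can have a superpolynomial condition number. This matrix is the change of basis between corresponding Farey and RPT blocks. Ill-conditioning within a block does not by itself cause a wrong period to be chosen, since blocks of different periods are asymptotically orthogonal. Our main work concerns the interaction between the blocks at finite length.

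\subsection{Notation and paper organization}
Bold letters denote vectors and matrices, and $\bK_S$ consists of the columns of $\bK$ indexed by $S$. A sequence $y$ gives the vector $\by=(y(0),\dots,y(L-1))^T$, and $\langle\cdot,\cdot\rangle$ is the sum of products over these $L$ samples. The totient, M\"obius and divisor-counting functions are $\phi$, $\mu$ and $\tau$, and $\omega(q)$ is the number of distinct prime factors of $q$. We put $\tau_*=\max_{q\le P}\tau(q)$ and $e(t)=e^{2\pi it}$, and write $\|t\|$ for the distance from $t$ to $\mathbb Z$. For a polynomial $F$, $H(F)$ is the largest modulus of a coefficient and $\|F\|_1$ is the sum of these moduli. Logarithms are natural. Constants in $O(\cdot)$ and $\ll$ are absolute unless a subscript indicates otherwise.

Section \ref{sec:back} collects background, Section \ref{sec:main} states the results, and Section \ref{sec:disc} discusses their scope. The proofs are in the appendices.

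\section{Background and preliminaries}\label{sec:back}
\subsection{The RPT dictionary}
The Ramanujan sum is $c_q(n)=\sum_\zeta\zeta^n$, where $\zeta$ runs over the primitive $q$th roots of unity. The Ramanujan subspace $\mathcal S_q$ consists of the real sequences in the span of these exponentials. It has dimension $\phi(q)$. Over one period, the space of $p$-periodic sequences is the orthogonal sum of the $\mathcal S_d$ with $d\mid p$.

Throughout, $L\ge P$. The RPT dictionary $\bK$ has $L$ rows and $N=\sum_{q\le P}\phi(q)$ unit columns $\bk_{q,j}$, given by
\begin{equation}\label{eq:atoms}
k_{q,j}(n)=c_q(n-j)/\rho_{q,j},\qquad q\le P,\quad 0\le j<\phi(q).
\end{equation}
Each residue class modulo $q$ has between $L/(2q)$ and $2L/q$ elements in $[0,L)$, and $\sum_{n\bmod q}c_q(n)^2=q\phi(q)$. Hence
\begin{equation}\label{eq:rho}
L\phi(q)/2\le\rho_{q,j}^2\le2L\phi(q).
\end{equation}
As in \cite{SA}, $S_p$ indexes the atoms with $q\mid p$. They form a basis of the $p$-periodic vectors of length $L$. When $p$ is understood, we call the other atoms \emph{foreign}. An estimate that uses a foreign atom reports a period that does not divide $p$.

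\subsection{Sparse recovery conditions}
BP minimizes $\|\bx\|_1$ subject to $\bK\bx=\by$. By linear programming duality, a minimizer $\bx$ has a certificate $\bv\in\mathbb R^L$ such that
\begin{equation}\label{eq:cert}
\|\bK^T\bv\|_\infty\le1,\qquad \langle\bv,\bk_{q,j}\rangle=\operatorname{sign}x_{q,j}\ \text{ whenever }x_{q,j}\ne0.
\end{equation}
OMP repeatedly selects an atom with the largest absolute correlation with the residual. The next residual is the component of $\by$ orthogonal to all selected atoms. The ERC for period $p$ is $M_p<1$, where
\begin{equation}\label{eq:M}
M_p=\max_{(q,j)\notin S_p}\|\bK_{S_p}^\dagger\bk_{q,j}\|_1
=\max_{\substack{r\ne0\\ r\ p\text{-periodic}}}\frac{\|\bK_{S_p^c}^T\br\|_\infty}{\|\bK_{S_p}^T\br\|_\infty}
\end{equation}
and $\dagger$ denotes the pseudo-inverse. The second equality follows by writing $\br=(\bK_{S_p}^\dagger)^T\bK_{S_p}^T\br$. The residual stays $p$-periodic until a foreign atom is selected. Thus $M_p<1$ holds exactly when OMP selects no foreign atom for any $p$-periodic input, however ties are broken \cite{Tropp}. The single-period coherence condition of \cite{SA} implies $M_p<1$.

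\subsection{Cyclotomic polynomials}
Let $\Phi_q$ be the $q$th cyclotomic polynomial and let $\Psi_q=(z^q-1)/\Phi_q$. We have $\Phi_q=\pm\prod_{d\mid q}(1-z^d)^{\mu(q/d)}$. So both $\Phi_q$ and $\Psi_q$ are majorized coefficientwise by $(1-z)^{-\tau(q)}$, which gives Bateman's bound \cite{Bateman} in the form
\begin{equation}\label{eq:bateman}
\|\Phi_q\|_1,\ \|\Psi_q\|_1\le(q+1)^{\tau(q)}.
\end{equation}

Call $m$ \emph{admissible of order} $k\ge1$ if it is a product of $k$ distinct odd primes congruent to $\pm2$ modulo $5$. We use the following observation of Vaughan \cite{Vaughan}. A divisor of $m$ is $\pm1$ or $\pm2$ modulo $5$ according as it has an even or odd number of prime factors. Therefore the values of $|\Phi_m|$ at $e(1/5)$ and $e(2/5)$ are $\gamma^{2^{k-1}}$ and $\gamma^{-2^{k-1}}$ in some order, where $\gamma=2\cos(\pi/5)>e^{0.48}$. Since $|z^m-1|>1$ at both points,
\begin{equation}\label{eq:vaughan}
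H(\Phi_m),\ H(\Psi_m)\ge m^{-1}\exp(0.24\cdot2^k).
\end{equation}
By the prime number theorem for progressions, the largest order of an admissible $m\le x$ satisfies
\begin{equation}\label{eq:order}
2^k=x^{(\log2+o(1))/\log\log x}.
\end{equation}
We also use Mertens' theorem and the standard estimates \cite{MV}
\begin{equation}\label{eq:standard}
\tau_*=P^{(\log2+o(1))/\log\log P},\qquad N=\frac{3P^2}{\pi^2}+O(P\log P),\qquad \phi(p)\gg\frac{p}{\log\log p}.
\end{equation}

\section{Problem Setup and Main Results}\label{sec:main}
We observe $\by=\bK\bx$, where $\bx$ is supported on $S_p$ for an unknown $p\le P$.

\begin{definition}[Minimum datalengths]
$\LBP(P)$ is the least $L\ge P$ at which every such $\bx$ is the unique solution of BP. $\LOMP(P)$ is the least $L\ge P$ at which $M_p<1$ for all $p\le P$.
\end{definition}

Success need not be monotone in $L$, so we prove each bound for every $L$ in the stated range.

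\subsection{Datalength for basis pursuit}
If $L\ge N$, then $\bK$ is injective, because its columns are obtained from $N$ distinct exponentials by a change of basis. Hence $\LBP(P)\le N$. Our first result shows that BP gains asymptotically nothing over this bound. We say that BP \emph{fails} on $\bK\bx$ if $\bx$ is not a minimizer. In that case every minimizer uses a foreign atom, since $\bK_{S_p}$ is injective.

\begin{theorem}[Failure of BP]\label{thm:bp}
There is an absolute constant $C$ such that the following holds for large $P$. Let $p=2Rm\in(P/2,P]$, where $R\ge1$ is a power of two and $m$ is admissible of order $k$. Suppose that
\begin{equation}\label{eq:range}
P\le L\le\bigl(1-C\,2^{-k}(\log P)^{14}\bigr)N.
\end{equation}
\begin{enumerate}
\item[(a)] For some $a$ coprime to $p$, BP fails on $\cos(2\pi an/p)$ or on $\sin(2\pi an/p)$.
\item[(b)] For all but a fraction $\sqrt{2/R}$ of the patterns $\mathbf s\in\{\pm1\}^{\phi(p)}$, BP fails on $\bK\bx$ for every $\bx$ supported on $S_p$ with $\operatorname{sign}x_{p,j}=s_j$ for all $j$.
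\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:bp}
For every $c<\log2$ and all large $P$,
\begin{equation}\label{eq:LBP}
\bigl(1-P^{-c/\log\log P}\bigr)N<\LBP(P)\le N.
\end{equation}
In particular, $\LBP(P)\sim3P^2/\pi^2$. There is a period for which, at every length up to the lower bound, BP fails on all but a fraction $P^{-\delta}$ of the sign patterns, where $\delta=\delta(c)>0$.
\end{corollary}

The proof views a certificate as a polynomial of degree less than $L$. The well-conditioned blocks force this polynomial to be moderate at almost all Farey frequencies. A sampling inequality extends the bound to most frequencies $a/p$. At some of these, the ill-conditioned block of period $p$ requires a much larger value.

\subsection{Datalength for orthogonal matching pursuit}
\begin{definition}[Dual sequences and height]\label{def:dual}
Define $q$-periodic integer sequences $u_{q,j}$ by
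\begin{equation}
z^n\equiv\sum_{0\le j<\phi(q)}u_{q,j}(n)z^j\pmod{\Phi_q(z)}.
\end{equation}
The \emph{height} of the period $p$ is $\kappa_p=\max_{d\mid p}\max_j\|u_{d,j}\|_\infty$.
\end{definition}

The sequence $u_{q,j}$ obeys the recurrence with characteristic polynomial $\Phi_q$. It is thus the unique element of $\mathcal S_q$ that equals $1$ at $j$ and vanishes at the other points of $[0,\phi(q))$.

\begin{example}
For $\Phi_6=z^2-z+1$, one period of $u_{6,1}$ is $(0,1,1,0,-1,-1)$. It lists the coefficients of $\Psi_6=z^4+z^3-z-1$.
\end{example}

\begin{theorem}[The height governs the ERC]\label{thm:erc}
For large $P$, all $p\le P/3$ and all $P\le L\le e^{P/4}$,
\begin{equation}\label{eq:erc}
\frac{\kappa_p}{2P^2L}\le M_p\le\frac{P^4\kappa_p}{L}.
\end{equation}
The upper bound holds for all $p\le P$ and $L\ge P$.
\end{theorem}

\begin{corollary}\label{cor:omp}
As $P\to\infty$,
\begin{equation}
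\LOMP(P)=\exp\bigl(P^{(\log2+o(1))/\log\log P}\bigr).
\end{equation}
The ERC holds for all $p\le P$ at every length beyond a bound of the same form.
\end{corollary}

Consequently, no sufficient condition that works by bounding $M_p$ can cover all periods at a polynomial datalength.

A violated ERC yields only some bad signals. The next result concerns almost all signals.

\begin{definition}[Blocked period]
The period $p$ is \emph{blocked} at length $L$ if, for every $p$-periodic input, OMP cannot select all $\phi(p)$ atoms $\bk_{p,j}$ without first selecting a foreign atom.
\end{definition}

Suppose that $p$ is blocked and all $x_{p,j}$ are nonzero, which excludes only $\phi(p)$ hyperplanes of signals. Then no stopping rule makes the selected set equal to the support of $\bx$. If OMP runs until the residual vanishes, it selects a foreign atom.

\begin{theorem}[Failure on almost every signal]\label{thm:generic}\leavevmode
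\begin{enumerate}
\item[(a)] For every $c<\frac12\log2$ and all large $P$, some $p\le P$ is blocked at all lengths $P\le L\le\exp(P^{c/\log\log P})$.
\item[(b)] For every $A\ge1$ there is $\delta_A>0$ such that, for large $P$, at least $\delta_AP$ periods $p\le P$ are blocked at all lengths $P\le L\le P^A$.
\end{enumerate}
\end{theorem}

The arithmetic input to (b) is an analogue for $\Psi_m$ of Maier's theorem that $H(\Phi_m)\ge m^A$ on a set of positive lower density \cite{Maier}. We prove directly the version that we need.

\subsection{Extension to other choices of shifts}
A \emph{shift dictionary} is defined as in \eqref{eq:atoms}, except that $j$ ranges over any set $J_q$ of residues for which the sequences $c_q(\cdot-j)$ form a basis of $\mathcal S_q$. The bounds \eqref{eq:rho} still hold. If $q=\prod q_i$ is the factorization into powers of distinct primes, the \emph{Chinese remainder shifts} are
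\begin{equation}\label{eq:crt}
J_q=\{0\le j<q:\ (j\bmod q_i)<\phi(q_i)\text{ for every }i\}.
\end{equation}
For example, $J_{15}=\{0,1,3,6,7,10,12,13\}$. This is the tensor construction behind the ``powerful basis'' of a cyclotomic ring \cite{LPR}.

\begin{theorem}[Optimal exponent for shift dictionaries]\label{thm:crt}\leavevmode
\begin{enumerate}
\item[(a)] The sets \eqref{eq:crt} define a shift dictionary with $M_p\le4\tau_*^3P^2/L$ for all $p\le P$. Hence $P^{2+o(1)}$ samples suffice for OMP.
\item[(b)] If $P$ is large and $2P\le L\le P^2/48$, then every shift dictionary has $M_p>1$ for some $p\le P$.
\end{enumerate}
\end{theorem}

\section{Discussion and Conclusion}\label{sec:disc}
The choice of basis within each Ramanujan subspace changes the order of the required datalength. Passing from exponentials to consecutive shifts takes BP from linear length to the length of a square system, and takes OMP from polynomial to superpolynomial length. This establishes, in the worst case, the advantage of the Farey dictionary suggested by the experiments in \cite{SA}. Polynomial period penalties, such as the weight $q^2$ of \cite{TV15}, do not help. They change the estimates behind Corollaries \ref{cor:bp} and \ref{cor:omp} only by factors $P^{O(1)}$.

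Two limitations should be kept in mind. First, the lower bounds are asymptotic, and \eqref{eq:range} is nonempty only for very large $P$. Second, the OMP results concern the set of selected atoms, as is usual in support recovery. With exact data and $L\ge N$, one can always solve the linear system and discard the zero coefficients.

We do not know whether $\LBP(P)=N$ for all large $P$, or whether the constant in Theorem \ref{thm:generic}(a) can be raised to $\log2$. The asymptotic datalength of BP with the shifts \eqref{eq:crt} also remains open.

\appendices
\section{Dual sequences and expansions of sinusoids}
The following identities are classical consequences of polynomial division and Lagrange interpolation.

\begin{lemma}\label{lem:basic}\leavevmode
\begin{enumerate}
\item[(a)] We have $\|u_{q,\phi(q)-1}\|_\infty=H(\Psi_q)$, and $\|u_{q,j}\|_\infty\le(q+1)^{2\tau(q)}$ for all $j$.
\item[(b)] Write $\Phi_q=\sum a_iz^i$ and let $\zeta$ be a primitive $q$th root of unity. Then $\zeta^{-n}=\sum_{j<\phi(q)}b_j(\zeta)c_q(n-j)$, where
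\begin{equation}\label{eq:bj}
|b_j(\zeta)|=\frac{|\sum_{i\le j}a_i\zeta^i|}{|\Phi_q'(\zeta)|},\qquad \sum_j|b_j(\zeta)|\le(q+1)^{2\tau(q)}.
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Let $Q_n$ be the quotient of $z^n$ by $\Phi_q$. Then $Q_0=0$, $Q_{n+1}=zQ_n+u_{q,\phi(q)-1}(n)$ and $Q_q=\Psi_q$. This proves the equality and shows that $\|Q_n\|_1\le\|\Psi_q\|_1$ for $n\le q$. For $\phi(q)\le n<q$, the value $u_{q,j}(n)$ is a coefficient of $-Q_n\Phi_q$. Now apply \eqref{eq:bateman}.

(b) Define $\sum_jb_j(\zeta)z^j=\Phi_q(z)/((z-\zeta)\Phi_q'(\zeta))$. This polynomial equals $1$ at $\zeta$ and vanishes at the other primitive roots $\xi$. Since $c_q(n-j)=\sum_\xi\xi^{j-n}$, the expansion follows. Expanding $1/(z-\zeta)$ as a power series gives the formula for $|b_j|$. The bound follows from \eqref{eq:bateman} and
\begin{equation}\label{eq:deriv}
|\Phi_q'(\zeta)\Psi_q(\zeta)|=q.\qedhere
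\end{equation}
\end{proof}

\section{Proof of Theorem \ref{thm:bp} and Corollary \ref{cor:bp}}
In this appendix $\Lambda=\log P$, and $\mathcal F\subset\mathbb R/\mathbb Z$ is the set of the $N$ reduced fractions with denominator at most $P$. Its points are at least $P^{-2}$ apart. We first show that the fractions belonging to well-conditioned blocks are evenly spread around most points $a/p$, on all scales.

\begin{lemma}\label{lem:count}
Let $P/2<p\le P$ and $D\ge1$. Let $\Theta\subseteq\mathcal F$ consist of the fractions whose denominator $q$ has $\tau(q)\le D$. Then $|\Theta|=N-O(P^2\Lambda/D)$. For all but $O(p/\Lambda^2)$ of the residues $a$ coprime to $p$, and for all $0<t\le1/2$, each of the arcs $(a/p,a/p+t]$ and $[a/p-t,a/p)$ contains
\begin{equation}\label{eq:count}
|\Theta|t+O(D+\Lambda^{10}P^2t/D)
\end{equation}
points of $\Theta$.
\end{lemma}
\begin{proof}
Since $\sum_{q\le P}\tau(q)\le2P\Lambda$, at most $2P\Lambda/D$ denominators are omitted. This gives the first claim.

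\emph{Omitted fractions.} As $a$ and $b$ range over all residues modulo $p$ and $q$, the difference $a/p-b/q$ takes each multiple of $1/\operatorname{lcm}(p,q)$ in $\mathbb R/\mathbb Z$ exactly $\gcd(p,q)$ times. So at most $2tpq$ pairs satisfy $0<\|a/p-b/q\|\le t$. Let $Z_a(t)$ count the points of $\mathcal F\setminus\Theta$ at a distance in $(0,t]$ from $a/p$. Then $\sum_aZ_a(t)\le4tpP^2\Lambda/D$. Apply Markov's inequality at each of the $O(\Lambda)$ values $t=2^iP^{-2}\le1$, $i\ge0$. After discarding $O(p/\Lambda^2)$ residues, we have
\begin{equation}\label{eq:omitted}
Z_a(t)\ll\Lambda^4P^2t/D\qquad(0<t\le1/2).
\end{equation}
Here we used monotonicity and the fact that $Z_a(t)=0$ for $t<P^{-2}$.

\emph{All fractions.} For $1\le n<p$ and $\epsilon>0$, at most $2\epsilon p$ residues $a$ have $0<\|na/p\|<\epsilon$. After discarding another $O(p/\Lambda^2)$ reduced residues, we may therefore assume that
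\begin{equation}\label{eq:dioph}
n\|na/p\|\ge\Lambda^{-3}\qquad(1\le n<p).
\end{equation}
Let $P^{-2}\le t\le1/2$ and $X=P\sqrt t$. The points of $\mathcal F$ in $(a/p,a/p+t]$ correspond to the primitive vectors of the unimodular lattice
\[
\bigl\{(x,y)=\bigl(q\sqrt t,\ (b-qa/p)/\sqrt t\bigr):q,b\in\mathbb Z\bigr\}
\]
in the triangle $0<y\le x\le X$. A nonzero vector has $|y|\ge1$ if $q=0$, has $|xy|\ge\Lambda^{-3}$ if $0<|q|<p$, and has $|x|\ge1/2$ if $|q|\ge p$. Its length is thus at least $\Lambda^{-3/2}$. A reduced basis then gives a fundamental parallelogram of diameter $O(\Lambda^{3/2})$.

It follows that the triangle scaled by $1/d$ contains
\[
X^2/(2d^2)+O(\Lambda^{3/2}X/d+\Lambda^3)
\]
lattice points, and none if $d>2\Lambda^{3/2}X$. M\"obius inversion gives $3X^2/\pi^2+O(\Lambda^5X)$ primitive vectors. By \eqref{eq:standard}, this is $Nt+O(\Lambda^5P\sqrt t)$. The last estimate also holds for $t<P^{-2}$, when the arc is empty. The other arc is handled by replacing $a$ with $-a$.

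Finally, $\Lambda^5P\sqrt t\le D+\Lambda^{10}P^2t/D$. Together with \eqref{eq:omitted} and the first claim, this proves \eqref{eq:count}.
\end{proof}

The next lemma is a sampling inequality at one point. Its proof uses a fast decreasing polynomial in the sense of \cite{IT}, which we construct explicitly.

\begin{lemma}\label{lem:sample}
Let $\Theta\subset\mathbb R/\mathbb Z$ have $W$ points, let $\theta_0\notin\Theta$, and suppose that the points of $\Theta\cup\{\theta_0\}$ are at least $P^{-2}$ apart. Let $E\ge1$ and $1\le B\le P^2$. Suppose that for $0<t\le1/2$ the number of points of $\Theta$ in each of $(\theta_0,\theta_0+t]$ and $[\theta_0-t,\theta_0)$ differs from $Wt$ by at most $E+Bt$. Then, for an absolute constant $C_0$, every polynomial $V$ of degree less than $W-C_0B\Lambda^2$ satisfies
\[
|V(e(\theta_0))|\le P^{C_0E}\max_{\theta\in\Theta}|V(e(\theta))|.
\]
\end{lemma}
\begin{proof}
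Rotate so that $\theta_0=0$, and represent points in $[-1/2,1/2]$. Put
\[
F(z)=\prod_{s\in\Theta}(z-e(s)),\qquad h(t)=\log\bigl(2\sin(\pi\max(\|t\|,P^{-2}))\bigr).
\]
Fix $\theta\in\Theta$. By separation, $\log|F(1)|=\sum_sh(s)$ and $\log|F'(e(\theta))|=\sum_sh(s-\theta)-h(0)$, where $h(0)<0$.

The function $\psi(t)=h(t)-h(t-\theta)$ is periodic and Lipschitz, with mean zero. Let $\Delta$ be the periodic primitive of $\sum_s\delta_s-W\,dt$ with $\Delta(0)=0$. By hypothesis, $|\Delta(t)|\le E+B|t|$ almost everywhere. Integration by parts gives
\[
\log\frac{|F(1)|}{|F'(e(\theta))|}\le\sum_{s\in\Theta}\psi(s)=-\int_{-1/2}^{1/2}\Delta(t)\psi'(t)\,dt.
\]
Since $\int|\psi'|\ll\Lambda$, the region $|t|\le2|\theta|$ contributes $O(\Lambda(E+B|\theta|))$. For $|t|>2|\theta|$, the segment from $t$ to $t-\theta$ stays at distance at least $|t|/2>P^{-2}$ from $\mathbb Z$. There $|h''|\ll t^{-2}$, so $|\psi'(t)|\ll|\theta|/t^2$, and this region contributes $O(E+B|\theta|\Lambda)$. Hence, for an absolute $C_1\ge2$,
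\begin{equation}\label{eq:potential}
\frac{|F(1)|}{|F'(e(\theta))|}\le P^{C_1E}\exp(\Omega|\theta|),\qquad\Omega=C_1B\Lambda.
\end{equation}

To cancel the exponential factor, let $d_n(z)=(1+z+\dots+z^{n-1})/n$ and
\[
g(z)=\prod_{i\ge1,\ 2^i\le\Omega}d_{2^{i+2}}(z)^{\lceil\Omega2^{-i}\rceil}.
\]
Then $g(1)=1$ and $\deg g\le8\Omega\log_2\Omega\ll B\Lambda^2$. We have $|d_n(e(\theta))|\le\min(1,1/(2n|\theta|))$. Suppose that $2^{-i-1}<|\theta|\le2^{-i}$. If $2^i\le\Omega$, the $i$th factor has modulus at most $4^{-\Omega|\theta|}$. Otherwise $\Omega|\theta|<1$. In both cases $|g(e(\theta))|\le\exp(1-\Omega|\theta|)$.

For large enough $C_0$ we have $\deg(gV)<W$, so Lagrange interpolation gives
\[
V(1)=\sum_{\theta\in\Theta}\frac{g(e(\theta))\,V(e(\theta))\,F(1)}{(1-e(\theta))\,F'(e(\theta))}.
\]
There are at most $P^2$ terms, and $|1-e(\theta)|\ge4P^{-2}$. By \eqref{eq:potential}, $|V(1)|\le P^{C_1E+4}\max_{\theta\in\Theta}|V(e(\theta))|$.
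\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:bp}]
Put $T=2^k$ and $D=T/\Lambda^2$. Taking $C\ge1$, condition \eqref{eq:range} gives $\Lambda^{14}\le T\le P$. Note that $\Phi_p(z)=\Phi_m(-z^R)$.

\emph{1) Choice of frequency.} Let $\zeta$ range over the primitive $p$th roots of unity. The product $\prod_\zeta\Psi_p(\zeta)$ is a nonzero integer. So by \eqref{eq:deriv}, the mean of $\log|\Phi_p'(\zeta)|$ is at most $\Lambda$. Also, by \eqref{eq:bateman} and \eqref{eq:deriv},
\[
|\Phi_p'(\zeta)|=R|\Phi_m'(-\zeta^R)|\ge P^{-T}.
\]
Let $\beta$ be the fraction of the roots with
\begin{equation}\label{eq:smallder}
|\Phi_p'(\zeta)|\le e^{T/10}.
\end{equation}
Then $\Lambda\ge-\beta T\Lambda+(1-\beta)T/10$, so $\beta\ge1/(20\Lambda)$ for large $P$. Since $\phi(p)\gg p/\log\Lambda$, these roots outnumber the exceptions in Lemma \ref{lem:count}. Fix $\zeta=e(a/p)$ satisfying both \eqref{eq:count} and \eqref{eq:smallder}. We have $a/p\notin\Theta$, because $\tau(p)>D$.

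\emph{2) Every certificate is moderate at $\zeta$.} Let $\|\bK^T\bv\|_\infty\le1$ and $V(z)=\sum_{n<L}v(n)z^n$. For a primitive $q$th root $\xi$, Lemma \ref{lem:basic}(b) gives
\begin{equation}\label{eq:V}
\overline{V(\xi)}=\sum_jb_j(\xi)\rho_{q,j}\langle\bv,\bk_{q,j}\rangle.
\end{equation}
Thus $|V(e(\theta))|\le(P+1)^{2D}\sqrt{2LP}=P^{O(D)}$ for $\theta\in\Theta$. Apply Lemma \ref{lem:sample} with $E$ and $B$ equal to suitable constant multiples of $D$ and $\Lambda^{12}P^2/T$. Its degree bound is $|\Theta|-C_0B\Lambda^2=N-O(\Lambda^{14}N/T)$, which is at least $L$ if $C$ is large enough. Therefore
\begin{equation}\label{eq:moderate}
|V(\zeta)|\le P^{O(D)}=e^{O(T/\Lambda)}\le e^{T/20}.
\end{equation}

\emph{3) Many coefficients are large.} By \eqref{eq:vaughan}, $H(\Phi_p)=H(\Phi_m)\ge e^{T/5}$. The partial sums $\sum_{i\le j}a_i\zeta^i$ in \eqref{eq:bj} vanish at $j=-1$ and $j=\phi(p)$. So one with $0\le j<\phi(p)$ has modulus at least $e^{T/5}/2$. These sums are constant on runs of $R$ indices, since $\Phi_p$ is a polynomial in $z^R$. By \eqref{eq:smallder}, at least $R$ indices have $|b_j(\zeta)|\ge e^{T/10}/2$.

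Define $\alpha_j$ as $\rho_{p,j}\operatorname{Re}b_j(\zeta)$ for all $j$, or as $-\rho_{p,j}\operatorname{Im}b_j(\zeta)$ for all $j$. Since $\rho_{p,j}\ge1$, one of these choices gives
\begin{equation}\label{eq:large}
|\alpha_j|\ge e^{T/10}/4>e^{T/20}\qquad\text{for at least }R/2\text{ indices }j.
\end{equation}

\emph{4) Conclusion.} If a vector supported on $S_p$ is a minimizer, then by \eqref{eq:V} and \eqref{eq:moderate} its certificate satisfies
\begin{equation}\label{eq:necessary}
\Bigl|\sum_j\alpha_j\langle\bv,\bk_{p,j}\rangle\Bigr|\le e^{T/20}.
\end{equation}
The $\alpha_j$ are the coefficients of $\cos(2\pi an/p)$ or of $\sin(2\pi an/p)$. For this signal, \eqref{eq:cert} makes the left side of \eqref{eq:necessary} equal to $\sum_j|\alpha_j|$, contrary to \eqref{eq:large}. This proves (a).

For a sign pattern $\mathbf s$, \eqref{eq:necessary} reads $|\sum_js_j\alpha_j|\le e^{T/20}$. Erd\H{o}s's theorem \cite{Erdos} states that if $n$ real numbers have modulus at least $b$, then at most $\binom n{\lfloor n/2\rfloor}\le2^n/\sqrt n$ of their signed sums lie in any open interval of length $2b$. Fix the signs outside the indices in \eqref{eq:large} and apply this with $n\ge R/2$ and $b=e^{T/10}/4$. This proves (b).
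\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:bp}]
Choose $0<\delta<1/3$ with $c<(1-3\delta)\log2$. Take an admissible $m\le P^{1-3\delta}$ of largest order, and a power of two $R$ with $2Rm\in(P/2,P]$. By \eqref{eq:order}, $C2^{-k}\Lambda^{14}\le P^{-c/\log\log P}$ for large $P$. Also $R>P^{3\delta}/4$, so $\sqrt{2/R}\le P^{-\delta}$. Apply Theorem \ref{thm:bp}.
\end{proof}

\section{Proof of Theorem \ref{thm:erc} and Corollary \ref{cor:omp}}
Let $w(n)$ count the integers in $[0,L)$ congruent to $n$ modulo $p$. For a $p$-periodic sequence $r$, decompose the product $f=wr$ as $\sum_{d\mid p}f_d$ with $f_d\in\mathcal S_d$. Orthogonality of the exponentials over one period gives
\begin{equation}\label{eq:fold}
\langle r,c_d(\cdot-j)\rangle=\sum_{n\bmod p}f(n)c_d(n-j)=p\,f_d(j)\qquad(d\mid p).
\end{equation}
The same orthogonality shows that a set $J_q$ of shifts gives a basis of $\mathcal S_q$ exactly when restriction to $J_q$ is a bijection $\mathcal S_q\to\mathbb R^{J_q}$. For any shift dictionary we can therefore define $u_{q,j}\in\mathcal S_q$ to be $1$ at $j$ and $0$ on the rest of $J_q$. For RPT this agrees with Definition \ref{def:dual}.

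\begin{lemma}\label{lem:upper}
For any shift dictionary, let $\lambda(d)=\max_{j\in J_d}\sum_{n\bmod d}|u_{d,j}(n)|$. Then
\[
M_p\le\frac{4\tau_*P^2}{L}\sum_{d\mid p}\lambda(d).
\]
\end{lemma}
\begin{proof}
Suppose that $\|\bK_{S_p}^T\br\|_\infty\le1$. By \eqref{eq:rho} and \eqref{eq:fold}, $|f_d(j)|\le\sqrt{2Lp}/p$ for $j\in J_d$. Since $f_d=\sum_jf_d(j)u_{d,j}$, we get $\sum_{n\bmod p}|f_d(n)|\le\lambda(d)\sqrt{2Lp}$. As $w\ge L/(2p)$,
\begin{equation}\label{eq:l1}
\sum_{n\bmod p}|r(n)|\le\frac{2p}{L}\sqrt{2Lp}\sum_{d\mid p}\lambda(d).
\end{equation}
Let $q\nmid p$, and sum $c_q(n-j)$ over the $n\in[0,L)$ in one class modulo $p$. Any $q/\gcd(p,q)$ consecutive terms have sum zero. The leftover terms lie in distinct classes modulo $q$. So the sum has modulus at most
\[
\sum_{n\bmod q}|c_q(n)|=2^{\omega(q)}\phi(q)\le\tau_*\phi(q),
\]
where the equality follows by multiplicativity from the case of prime powers. Multiply by \eqref{eq:l1}, divide by $\rho_{q,j}\ge\sqrt{L\phi(q)/2}$, and use \eqref{eq:M}.
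\end{proof}

For the lower bound we show that no periodic signal is nearly orthogonal to all foreign atoms. Some upper limit on $L$ is necessary, because the blocks are exactly orthogonal when $\operatorname{lcm}(1,\dots,P)$ divides $L$.

\begin{lemma}\label{lem:leak}
Let $P$ be large, $p\le P/3$ and $P\le L\le e^{P/4}$. In the RPT dictionary, every $p$-periodic $r$ satisfies
\begin{equation}\label{eq:leak}
\|\bK_{S_p^c}^T\br\|_\infty\ge\frac{\|r\|_\infty}{2p\sqrt{2LP}}.
\end{equation}
If moreover $d\mid p$ and $\br$ is orthogonal to $\bk_{d,i}$ for all $i\ne j$, then
\begin{equation}\label{eq:last}
\|\bK_{S_p^c}^T\br\|_\infty\ge\frac{\|u_{d,j}\|_\infty}{2P^2L}\,|\langle\br,\bk_{d,j}\rangle|.
\end{equation}
\end{lemma}
\begin{proof}
Let $q$ range over the primes in $(2P/3,P]$, whose atoms are all foreign. Put $G_q(j)=\langle r,c_q(\cdot-j)\rangle$, and let $\eta$ be the maximum of $|G_q(j)|$ over these $q$ and $0\le j\le q-2$. Since $\sum_{j\bmod q}G_q(j)=0$, any two values of $G_q$ differ by at most $q\eta$.

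Let $\tilde r=r\mathbf 1_{[0,L)}$. Then $\tilde r(n)-\tilde r(n-p)=\alpha(n)-\beta(n-L)$, where $\alpha(n)=r(n)$ and $\beta(n)=r(n+L)$ on $[0,p)$, and both vanish elsewhere. Choose $s_q\equiv L\pmod q$ with $|s_q|\le q/2$. Because $c_q(n)=q\mathbf 1_{q\mid n}-1$,
\[
\frac{G_q(j)-G_q(j-p)}q=\sum_{n\equiv j\ (\mathrm{mod}\ q)}\bigl(\alpha(n)-\beta(n-s_q)\bigr).
\]
The summand is supported on an interval of length at most $p+q/2<q$. Each sum thus has at most one nonzero term, and
\[
|\alpha(n)-\beta(n-s_q)|\le\eta\qquad\text{for all }n\in\mathbb Z.
\]
The $s_q$ cannot all equal one integer $s$. Otherwise the product of the primes, which is $e^{(1/3+o(1))P}$, would divide the positive integer $L-s\le2e^{P/4}$. Comparing two different values gives an integer $b\ne0$ with $|\beta(n)-\beta(n+b)|\le2\eta$ for all $n$. After at most $p$ steps of size $b$ we leave the support of $\beta$. Hence $\|r\|_\infty=\|\beta\|_\infty\le2p\eta$, and \eqref{eq:leak} follows from \eqref{eq:rho}.

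Under the additional hypothesis, \eqref{eq:fold} gives $f_d=t\,u_{d,j}$ for a scalar $t$, and $|\langle\br,\bk_{d,j}\rangle|\le p|t|\sqrt{2/L}$. Over one period, $f_d$ is an orthogonal projection of $f$, so $\sqrt p\,\|f\|_\infty\ge|t|\,\|u_{d,j}\|_\infty$. As $w\le2L/p$, we obtain $\|r\|_\infty\ge\sqrt p\,|t|\,\|u_{d,j}\|_\infty/(2L)$. Substituting in \eqref{eq:leak} gives \eqref{eq:last} with denominator $8Lp^{3/2}P^{1/2}$, which is at most $2P^2L$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:erc}]
For the upper bound, use Lemma \ref{lem:upper} with $\lambda(d)\le P\kappa_p$, and note that $4\tau_*^2\le P$ for large $P$. For the lower bound, choose $(d,j)$ attaining $\kappa_p$. Take the $p$-periodic $r$ whose correlation is $1$ with $\bk_{d,j}$ and $0$ with the other atoms in $S_p$, and apply \eqref{eq:last}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:omp}]
Lemma \ref{lem:basic}(a) gives $\kappa_p\le(P+1)^{2\tau_*}$. So the ERC holds for all $p$ whenever $L>P^4(P+1)^{2\tau_*}$, and this bound has the claimed form by \eqref{eq:standard}. Conversely, take an admissible $p\le P/3$ of largest order. Since $\kappa_p\le e^{P/4}$ for large $P$, we have $M_p\ge1$ for all $P\le L\le\kappa_p/(2P^2)$. Now use $\kappa_p\ge H(\Psi_p)$ with \eqref{eq:vaughan} and \eqref{eq:order}.
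\end{proof}

\section{Proof of Theorem \ref{thm:generic}}
The signal determines which atom of a block is selected last. We therefore need periods for which \emph{every} dual sequence is large. Integrality provides them.

\begin{lemma}\label{lem:blocked}
Let $p=\ell m$, where $\ell>m$ is prime. Then $\|u_{p,j}\|_\infty\ge H(\Psi_m)$ for every $j$. If also $P$ is large, $p\le P/3$, $P\le L\le e^{P/4}$ and $H(\Psi_m)>2P^2L$, then $p$ is blocked at length $L$.
\end{lemma}
\begin{proof}
Write $u=u_{p,j}$. If $\zeta$ is a primitive $p$th root, then $\zeta^\ell$ is a primitive $m$th root and $\zeta^m$ is a primitive $\ell$th root. Hence the integer sequences $g_i(t)=u(i+\ell t)$, $0\le i<\ell$, lie in $\mathcal S_m$, and $\sum_{t=0}^{\ell-1}u(j+mt)=0$. The arguments in this sum are distinct modulo $\ell$, and $u(j)=1$. So $g_i\ne0$ for some $i\not\equiv j\pmod\ell$.

For $0\le t\le\phi(m)-2$ we have $i+\ell t\ne j$ and
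\[
0\le i+\ell t\le\ell\phi(m)-\ell-1<(\ell-1)\phi(m)=\phi(p).
\]
Thus $g_i(t)=0$ for these $t$. It follows that $g_i$ is a nonzero integer multiple of $u_{m,\phi(m)-1}$, and Lemma \ref{lem:basic}(a) gives the first claim.

Suppose that OMP has selected all atoms of period $p$ except $\bk_{p,j}$, and no foreign atom. If it continues, its residual is nonzero, $p$-periodic, and orthogonal to $\bk_{p,i}$ for $i\ne j$. Some foreign correlation is nonzero by \eqref{eq:leak}, and the factor in \eqref{eq:last} exceeds $1$. So a foreign atom is strictly preferred to $\bk_{p,j}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:generic}(a)]
Take an admissible $m\le\sqrt{P/6}$ of largest order and a prime $\ell\in(m,2m]$. Then $\ell m\le P/3$, and \eqref{eq:order} gives $2^k=P^{(\frac12\log2+o(1))/\log\log P}$. Apply \eqref{eq:vaughan} and Lemma \ref{lem:blocked}.
\end{proof}

For (b) we need many $m$ with large $H(\Psi_m)$. The next lemma allows $m$ to have an arbitrary small squarefree factor.

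\begin{lemma}\label{lem:avg}
For squarefree $b$ and $0<s<1$, let $h_b(s)$ be the mean of $\log|\Phi_b(s\xi)|$ over the primitive $b$th roots $\xi$. Then $|h_b(s)-\log(1-s)|\le1+\log b$.
\end{lemma}
\begin{proof}
Expanding the logarithm gives $h_b(s)=-\sum_{t\ge1}\gamma_ts^t/t$, where $\gamma_t=c_b(t)^2/\phi(b)=\phi(\gcd(t,b))^2/\phi(b)$. This sequence is nonnegative and $b$-periodic, with mean $1$. Its partial sums satisfy
\[
\sum_{t\le x}\gamma_t\le x\sum_{d\mid b}\frac{\phi(d)^2}{d\,\phi(b)}=x\prod_{\substack{\ell\mid b\\ \ell\text{ prime}}}\Bigl(1+\frac1{\ell(\ell-1)}\Bigr)\le2x,
\]
since the product over all primes is $1.94\ldots$. Therefore $|\sum_{t\le x}(\gamma_t-1)|\le\min(x,b)$ for positive integers $x$. The weights $s^t/t$ decrease, so summation by parts gives
\[
\Bigl|\sum_{t\ge1}(\gamma_t-1)\frac{s^t}t\Bigr|\le\sum_{t\le b}\frac{s^t}t\le1+\log b.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:generic}(b)]
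Fix an even $k$ with $\binom{k-2}2-1\ge6k(A+4)$. Put $X=P^{1/(6k)}$ and $\eta=2^{-k}/(k+1)$. Consider the integers $m=bn$, where $b\le X^\eta$ is squarefree and $n$ is a product of $k$ distinct primes in $(X,X^{1+\eta}]$. Then $b$ and $n$ are coprime and determined by $m$, and $X^3\le m\le P^{1/3}$.

Let $s=\exp(-X^{-3})$. For $x>0$, the value $\log(1-e^{-x})$ is within $1$ of $\min(0,\log x)$. So if $d\mid n$ has $i$ prime factors, Lemma \ref{lem:avg} gives
\[
\bigl|h_b(s^d)+\max(3-i,0)\log X\bigr|\le2+(k+1)\eta\log X.
\]
We have $\Phi_m(z)=\prod_{d\mid n}\Phi_b(z^d)^{\mu(n/d)}$, and $\xi\mapsto\xi^d$ permutes the primitive $b$th roots. Since $k$ is even, $\mu(n/d)=(-1)^i$. The mean of $\log|\Phi_m(s\xi)|$ over these roots is therefore
\[
\sum_{d\mid n}\mu(n/d)h_b(s^d)\le-\Bigl(3-2k+\binom k2\Bigr)\log X+\log X+2^{k+1}.
\]
The bracket equals $\binom{k-2}2$. Hence $|\Phi_m(z)|\ll_AP^{-A-4}$ at some point with $|z|=s$. At that point $|z^m-1|\ge1-s^m\ge1-1/e$. It follows that $\|\Psi_m\|_1\gg_AP^{A+4}$, and so $H(\Psi_m)>2P^{A+2}$ for large $P$.

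Every prime $\ell\in(P/(6m),P/(3m)]$ exceeds $m$. By Lemma \ref{lem:blocked}, the period $\ell m$ is blocked at all lengths $P\le L\le P^A$. Distinct pairs $(\ell,m)$ give distinct periods, because $\ell$ is the largest prime factor. By the prime number theorem, the number of these periods is
\[
\gg\frac P{\log P}\Bigl(\sum_b\frac1b\Bigr)\Bigl(\sum_n\frac1n\Bigr)\gg_AP.
\]
Indeed, $\sum_b1/b\gg\eta\log X$, and $\sum_n1/n\to(\log(1+\eta))^k/k!$ by Mertens' theorem.
\end{proof}

\section{Proof of Theorem \ref{thm:crt}}
(a) Let $q$ be a power of a prime $\ell$ and let $0\le j<\phi(q)$. There is a unique $j'\in[\phi(q),q)$ congruent to $j$ modulo $q/\ell$. The indicator of the class $j$ modulo $q$, minus that of the class $j'$, is orthogonal to all $(q/\ell)$-periodic sequences. It therefore lies in $\mathcal S_q$ and equals $u_{q,j}$.

For $q=\prod q_i$ and $j\in J_q$, the product $\prod_iu_{q_i,\,j\bmod q_i}(n)$ lies in $\mathcal S_q$. It equals $1$ at $j$ and $0$ on the rest of $J_q$. Since $|J_q|=\phi(q)$, the shifts in $J_q$ form a basis, and these products are its dual sequences. Each has exactly $2^{\omega(q)}$ nonzero entries per period, all equal to $\pm1$. Thus $\lambda(q)\le\tau_*$, and Lemma \ref{lem:upper} gives the bound.

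(b) Choose primes $P/2<q<p\le P$. Each of $J_p$ and $J_q$ omits one residue. Let $j_0\in[0,p)$ be the residue omitted by $J_p$, and put $w_0=w(j_0)$. Then $2\le w_0\le2L/p<q/6$. Define
\[
r(n)=\mathbf 1_{n\equiv j_0\ (\mathrm{mod}\ p)}-w_0/L.
\]
This signal is orthogonal to the constant atom. For $j\in J_p$,
\[
|\langle r,c_p(\cdot-j)\rangle|=p\,w_0\,w(j)/L\le2w_0.
\]
The sample points $j_0$ and $j_0+p$ are distinct modulo $q$, so one of them is congruent to some $i\in J_q$. For this $i$,
\[
\langle r,c_q(\cdot-i)\rangle\ge q\Bigl(1-\frac{w_0}L\cdot\frac{2L}q\Bigr)=q-2w_0>4w_0.
\]
By \eqref{eq:rho}, $\rho_{q,i}\le2\rho_{p,j}$ for all $j$. Hence $\bk_{q,i}$ has a strictly larger correlation with $\br$ than any atom in $S_p$, and $M_p>1$ by \eqref{eq:M}. \qed

\end{document}
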